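# TIGHT DISTORTION OF UNCLIPPED RLHF UNDER DISTRIBUTION MISMATCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement learning from human feedback (RLHF) learns one reward from many users and maximizes it near a reference policy. Its distortion is the factor by which average utility falls short of the best value in the same Kullback–Leibler (KL) ball. Anonymous (2026) bounds the distortion of unclipped RLHF by $2.526\,\kappa(\beta)$, where $\kappa(\beta)\sim\beta/2$ and $\beta$ is the Bradley–Terry temperature. That theorem requires the compared outputs to be sampled from the reference. We remove this hypothesis and determine what its removal costs. Suppose that the sampling distribution is at most $K$ times the reference. For fixed $\varepsilon>0$ and $K\le e^{(1-\varepsilon)\beta}$, the worst-case distortion over all KL budgets is

$$\Theta\Big(\kappa+\frac{\kappa K}{\log(eK)\,\log(e\kappa K)}\Big).$$

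Distortion therefore stays linear in $\beta$ exactly when $K=O(\log\beta\,\log\log\beta)$. For $K$ of smaller order, it is at most $(2+o(1))\kappa$, and the constant $2$ is optimal. Without mismatch, it is at most $2\kappa$ at every temperature and budget. We also improve the known factor $R^2$ for a density ratio of spread $R$ to $O(\sqrt R)$, whose exponent is optimal. The proof charges the KL budget spent by RLHF to the utility that it obtains.

## 1 INTRODUCTION

RLHF turns pairwise comparisons into a scalar reward and then moves a reference policy toward outputs of high reward (Christiano et al., 2017; Ouyang et al., 2022). When users disagree, the reward need not track their average utility. Gölz et al. (2025) measure the resulting loss by distortion. In their model, each user follows a Bradley–Terry law with temperature $\beta$. With one comparison per user, no method guarantees distortion below $\kappa(\beta)=\beta/[2\tanh(\beta/2)]$, and RLHF can be as bad as $e^{\Omega(\beta)}$.

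The exponential examples draw comparisons from a distribution far from the reference. Oko et al. (2026) control this mismatch by clipping the reward. Anonymous (2026) proves that the unclipped reward has distortion at most $C_0\kappa(\beta)$, with $C_0\approx2.525$, when the two distributions coincide. If their density ratio varies by a factor $R$, that guarantee weakens to $C_0R^2\kappa(\beta)$.

Preference data are often collected from one model and used to train another. We ask how much mismatch the unclipped reward tolerates, and how fast its distortion grows past that point.

### 1.1 Our Contributions

We assume only that the reference covers the sampling distribution up to a factor $K$. The reverse ratio may be unbounded.

- **An upper bound for every reference and budget.** Theorem 1 bounds the distortion by $2\kappa$ plus a mismatch term. At $K=1$, it replaces $C_0$ by the optimal uniform constant $2$. The constant remains $2+o(1)$ for all $K=o(\log\beta\log\log\beta)$.
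- **A matching lower bound.** Four alternatives attain the mismatch term, including both logarithms, at every fixed positive finite budget (Proposition 8). They also show that the worst case over all references is $e^{(1+o(1))\beta}$ (Appendix E).
- **The optimal exponent for reference transfer.** The factor $R^2$ improves to $O(\sqrt R)$, and no smaller power of $R$ suffices (Corollary 7).

### 1.2 Related Work

**Distortion without a KL constraint.** Distortion comes from social choice (Procaccia & Rosenschein, 2006). Unconstrained RLHF selects a Borda winner (Siththaranjan et al., 2024). The distortion of Borda is at least $(1-o(1))\beta$ (Gölz et al., 2025, Theorem 5) and at most $2\kappa(\beta)$ (Alipour & Goyal, 2026, Theorem 7.1).

**Unclipped rewards.** The closest work is Anonymous (2026). We reuse three of its ideas: the pointwise utility bounds of its Lemma 3, the monotonicity of the reward minus the scaled win score, and its scaling argument for small multipliers. We reprove each in the form needed here. That paper handles a new reference by reweighting policies, whereas we work directly in the mismatched ball.

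**Clipped rewards.** The guarantees of Oko et al. (2026) grow with the logarithm of the density ratio. Our lower bound is polynomial in that ratio, even when the ratio is bounded in both directions. Clipping thus changes the order of the distortion under large mismatch.

## 2 Mismatched Population Model and Main Result

We use the model of Anonymous (2026) with a separate reference. The alternatives are $\mathcal X=\{1,\dots,m\}$. A random user has utilities $u\in[0,1]^m$, and $f=\mathbb E u$.

**Comparison data.** Two alternatives are drawn independently from a full-support distribution $\mu$. With $\sigma(v)=1/(1+e^{-v})$, alternative $x$ beats $y$ with probability $p_{xy}=\mathbb E\,\sigma(\beta(u_x-u_y))$.

**Reward fitting.** The reward $r$ maximizes the population log-likelihood

$$\sum_{x,y}\mu_x\mu_y\,p_{xy}\log\sigma(r_x-r_y).\tag{1}$$

The maximizer exists and is unique up to translation (Anonymous, 2026, Appendix A).

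**Policy optimization.** The reference $\nu$ satisfies

$$\mu_x\le K\nu_x\qquad(x\in\mathcal X).\tag{2}$$

Thus $K=1$ means $\nu=\mu$. A policy $\pi$ is feasible if $\mathrm{KL}(\pi\|\nu)\le\tau$. The reward policy $q$ is any feasible maximizer of $\mathbb E_\pi r$.

**Distortion.** Assume $\mathbb E_\mu f>0$, and set $\mathrm{dist}=\max_{\pi\text{ feasible}}\mathbb E_\pi f/\mathbb E_qf$. Let $D^\star(\beta,K,\tau)$ be its supremum over $m$, user populations, pairs $(\mu,\nu)$ satisfying (2), and choices of $q$. Write $\kappa=\kappa(\beta)$ and

$$\gamma=\min\{\tau,1\},\qquad N=e+K\gamma,\qquad \mathcal E=\frac{\kappa N}{\log N\,\log(\kappa N)}.\tag{3}$$

**Theorem 1** (Distortion under mismatch)**.** *Let $\beta>0$, $K\ge1$, and $\tau\in[0,\infty]$.*

*(a) For an absolute constant $C$,*

$$D^\star(\beta,K,\tau)\le2\kappa+C\mathcal E.\tag{4}$$

*(b) Without mismatch, $D^\star(\beta,1,\tau)\le2\kappa$. For any $K$ and $\tau\ge2+\log K$,*

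$$D^\star(\beta,K,\tau)\le\Big(2+\frac{\log K}{\tau-\log K}\Big)\kappa.\tag{5}$$

*(c) For every $\varepsilon\in(0,1)$ and $\tau_0\ge1$, there is $c_{\varepsilon,\tau_0}>0$ such that, whenever $0<\tau\le\tau_0$ and $K\gamma\le e^{(1-\varepsilon)\beta}$,*

$$D^\star(\beta,K,\tau)\ge c_{\varepsilon,\tau_0}(\kappa+\mathcal E).\tag{6}$$

The quantity $\mathcal E$ increases with $N$ for $N\ge e^2$ and varies by a bounded factor on $[e,e^2]$. Part (a), together with part (c) at $\tau=1$, therefore gives

$$\sup_\tau D^\star(\beta,K,\tau)=\Theta_\varepsilon\Big(\kappa+\frac{\kappa K}{\log(eK)\log(e\kappa K)}\Big)\qquad(1\le K\le e^{(1-\varepsilon)\beta}).\tag{7}$$

Since $D^\star$ is nondecreasing in $K$, this supremum is $O(\beta)$ as $\beta\to\infty$ if and only if $K=O(\log\beta\log\log\beta)$. For $K=o(\log\beta\log\log\beta)$, it equals $(2+o(1))\kappa$. The lower half of this last statement is the Borda bound of Gölz et al. (2025), which applies at $\tau=\infty$. Some restriction on $K$ in (c) is necessary, because distortion never exceeds $(4+\beta)\kappa e^\beta$ (Appendix E).

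**Proof overview.** A competing policy gains much over $q$ only where it places far more mass than $q$ does. Section 3 bounds the win score collected there in terms of $\tau$. Section 4 bounds $\tau$ in terms of the utility of $q$. The obstacle is a *decoy*, an alternative that attracts the policy although it almost never wins a comparison. When a decoy exists, a constant fraction of $\mu$ has higher reward and mean utility at least of order $(\log N)/\beta$. Condition (2) then forces $q$ to collect part of that utility.

## 3 A Comparison over the Mismatched KL Ball

We rescale utilities by writing

$$U=\beta u,\qquad F=\beta f,\qquad \bar F=\mathbb E_\mu F,\qquad W=\mathbb E_qF,\qquad V=\max_{\pi\text{ feasible}}\mathbb E_\pi F.$$

Put $L=\log N$ and $H=\log(\kappa N)$. Then $1\le L\le H$ and $\beta\le2\kappa$. The symbol $\lesssim$ hides only absolute constants.

### 3.1 Win Scores Measured from Zero Utility

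The first-order conditions of (1) give the standard identity (Oko et al., 2026, Lemma A.18)

$$w_x:=\mathbb E_{y\sim\mu}\,p_{xy}=\bar w(r_x),\qquad \bar w(v)=\mathbb E_{y\sim\mu}\,\sigma(v-r_y).\tag{8}$$

Here $\mathbb E_\mu w=1/2$ and $0<\bar w'\le\min\{1/4,\bar w\}$. An alternative worthless to every user would win with probability $w_0=\mathbb E_{u,y\sim\mu}\sigma(-U_y)<1/2$. Define

$$\bar g=4(\bar w-w_0),\qquad g_x=\bar g(r_x)\in[0,4],\qquad c=\mathbb E_\mu g=2-4w_0\in(0,2).\tag{9}$$

We call $g_x$ the win score. The function $\bar g$ is increasing and $1$-Lipschitz.

### 3.2 Comparing a Feasible Policy with the Reward Policy

Call the budget *interior* if $0<\tau<-\log\nu(\arg\max r)$. At any other positive budget, $q$ is supported on $\arg\max r$. At an interior budget, $q$ is the exponential tilt $q\propto\nu e^{\lambda r}$ that exhausts the budget, with $\lambda>0$ (Anonymous, 2026, Appendix A). Hence, for some $r_\circ\ge\min r$,

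$$\ell_x:=\log\frac{q_x}{\nu_x}=\lambda(r_x-r_\circ),\qquad \tau=\mathbb E_q\ell.\tag{10}$$

All statements involving $\lambda$ or $\ell$ concern interior budgets. For feasible $\pi$, the entropy variational inequality gives

$$\mathbb E_\pi X\le\tau+\log\mathbb E_\nu e^X,\qquad\text{and so}\qquad \mathbb E_\pi X\le\tau+(e-1)\mathbb E_\nu X\ \text{ if }0\le X\le1.\tag{11}$$

Set

$$t=1+H/4,\qquad B=\{x:\ell_x<-t\},\qquad g_*=\max\{0,\bar g(r_\circ-t/\lambda)\}.$$

The set $B$ contains the alternatives that $q$ suppresses. The definitions and the properties of $\bar g$ give

$$q(B)\le e^{-t},\qquad g_x\ge g_*\ \ (x\notin B),\qquad g_x\le g_*+(\ell_x+t)^+/\lambda\ \ (x\in\mathcal X).\tag{12}$$

**Lemma 2** (Score comparison)**.** *Let $\pi$ be feasible and $T=\{x\notin B:\pi_x>e^{2t+1}q_x\}$. Then*

$$\mathbb E_\pi g\le\mathbb E_qg+\tau/\lambda,\tag{13}$$

$$\pi(T)\le\frac\tau t,\qquad \pi(B\cup T)\le9\gamma,\qquad \sum_{x\in B\cup T}\pi_x(g_x-g_*)\le\frac{\tau}{\lambda+t/4}.\tag{14}$$

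**Proof idea.** Each unit of mass on $x\in T$ costs at least $\ell_x+2t$ units of budget. It gains at most $\min\{4,(\ell_x+t)/\lambda\}$ in score over $g_*$. Comparing the two gives the last bound in (14), which stays useful as $\lambda\to0$ (Appendix B).

## 4 From the KL Budget to Utility

Let $\xi(w)=\log[w/(1-w)]$ for $w\ge1/2$, and $\xi(w)=4w-2$ for $w<1/2$. This is a rescaling of the function $\chi$ of Anonymous (2026). It is increasing, convex, and differentiable, and it dominates both expressions on all of $(0,1)$.

**Lemma 3** (Utility bounds)**.** *For every alternative $x$ and every set $S\subseteq\mathcal X$,*

$$F_x\ge c+\xi(w_x)\ge g_x,\qquad F_x\le\bar F+\kappa g_x,\qquad \bar F\le\kappa c,\tag{15}$$

$$F_x\ge w_x\log(w_x/w_0),\tag{16}$$

$$\bar F\le\kappa\,\mathbb E_\mu[g\mathbf 1_{S^c}]+2\,\mathbb E_\mu[F\mathbf 1_S].\tag{17}$$

The bounds (15) come from Lemma 3 of Anonymous (2026) and its proof. The other two are needed under mismatch. We next relate the log density $\ell$ to utility.

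**Lemma 4** (Log-density bounds)**.** *The quantity $Z=\mathbb E_\mu e^\ell$ satisfies $Z\le\min\{K,N-1\}$, and $\mathbb E_\mu\ell^+\le L$. For every $x$,*

$$\ell_x\le\log Z+\lambda(F_x-c)\qquad\text{if }\lambda\ge1,\tag{18}$$

$$\ell_x\le\log Z+\lambda'(F_x+\log2)\qquad\text{if }\lambda'\ge\max\{\lambda,1\}.\tag{19}$$

*If $\nu=\mu$ and $\lambda\le1$, then $\tau\le W-c$.*

Call $x$ a *decoy* if $\ell_x>0$ and $w_x<1/(8\sqrt N)$. Define

$$c_*=\min\{c,g_*\},\qquad \Gamma=2W-(1-e^{-t})(c_*+g_*).$$

By (12) and (15), $W\ge(1-e^{-t})g_*$. Hence $0\le\Gamma\le2W$.

**Lemma 5** (Budget bound)**.** *At least one of the following holds.*

*(I) $\tau\le\lambda\Gamma+64L\sqrt N\,W$.*

*(II) A decoy exists, and $\tau\lesssim NW/L$.*

The remaining issue is the term $\bar F$ in (15). It accounts for utility that comparisons fail to reveal because the opponent is even better. The next lemma controls its contribution.

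**Lemma 6** (Unrevealed utility)**.** *For $\pi$ and $T$ as in Lemma 2,*

$$Q:=\pi(B\cup T)\,(\bar F-\kappa c_*)^+\lesssim\mathcal E\,W.$$

Appendix C proves Lemmas 3–6.

*Proof of Theorem 1(a) and (b).* At $\tau=0$, the distortion is one. If $q$ is supported on $\arg\max r$, then (15) gives $W\ge\max g\ge c>0$ and $V\le\kappa(c+\max g)\le2\kappa W$. We may therefore assume an interior budget. Let $\pi$ attain $V$.

For (a), alternatives outside $B\cup T$ contribute at most $e^{2t+1}W$ to $V$. On $B\cup T$, write

$$F_x\le(\bar F-\kappa c_*)+\kappa(c_*+g_*)+\kappa(g_x-g_*).$$

Lemma 2 then gives

$$V\le e^{2t+1}W+Q+\kappa(c_*+g_*)+\frac{\kappa\tau}{\lambda+t/4}.\tag{20}$$

Since $L\sqrt N\lesssim N/L$, both cases of Lemma 5 imply $\tau\le\lambda\Gamma+C_1NW/L$ for an absolute constant $C_1$. The last term of (20) is thus at most $\kappa\Gamma+16C_1\mathcal EW$. The definition of $\Gamma$ and its nonnegativity yield

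$$c_*+g_*+\Gamma=2W+e^{-t}(c_*+g_*)\le2W+\frac{2W}{e^t-1}\le2W+\frac{8W}{H}.$$

Finally, $\kappa/H\le\mathcal E$ and $e^{2t+1}=e^3\sqrt{\kappa N}\lesssim\kappa N/H^2\le\mathcal E$. With Lemma 6, this proves (4).

For (b), assume that $K=1$ or $\tau\ge2+\log K$. Put $\rho=\tau/(\tau-\log K)\ge1$, so the claim is $V\le(1+\rho)\kappa W$.

If $\lambda\ge1$, averaging (18) under $q$ gives $\tau/\lambda\le\rho(W-c)$. By (13) and (15),

$$V\le\kappa\,[c+W+\rho(W-c)]\le(1+\rho)\kappa W.$$

If $\lambda<1$ and $K=1$, apply (11) to $F/\beta$ and use the last claim of Lemma 4:

$$V\le\beta\tau+(e-1)\bar F\le2\kappa(W-c)+(e-1)\kappa c\le2\kappa W.$$

If $\lambda<1$ and $\tau\ge2+\log K$, averaging (19) with $\lambda'=1$ gives $W\ge1$. Then $V\le\beta\le2\kappa W$. □

**Two-sided mismatch.** Anonymous (2026, Corollary 5) measures mismatch by the spread

$$R=\frac{\max_x\nu_x/\mu_x}{\min_x\nu_x/\mu_x}$$

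and proves $\mathrm{dist}\le C_0R^2\kappa$. Our estimates give the correct exponent (Appendix D).

**Corollary 7** (Reference transfer)**.** *At every temperature and budget, $\mathrm{dist}\lesssim\kappa\sqrt R$. No bound $\mathrm{dist}\lesssim\kappa R^\alpha$ holds with $\alpha<1/2$.*

## 5 A Lower Bound with Four Alternatives

As in Gölz et al. (2025, Theorem 6), the data concentrate on an alternative that the reference seldom produces. A small minority then controls the fitted gap between two weak alternatives. We calibrate that gap so that it absorbs the budget, and we add a rare valuable alternative.

Fix $\varepsilon\in(0,1)$, $\tau_0\ge1$, and $0<\tau\le\tau_0$. Put

$$n=K\gamma,\qquad A=\frac{\log n}{1-\varepsilon},\qquad \Delta=\varepsilon A,\qquad n_0=\max\{4e^{4\tau_0},e^{6/\varepsilon}\}.$$

Assume $n_0\le n\le e^{(1-\varepsilon)\beta}$. Then $6\le\Delta\le A\le\beta$ and $n=e^{A-\Delta}$. A user belongs to the minority with probability $1/n$ and has an independent fair bit $J$. The scaled utilities $U=\beta u$ and the two distributions are as follows.

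| Alternative | Majority $U$ | Minority $U$ | $\mu$ | $\nu$ |
|---|---|---|---|---|
| $b$ | $A$ | $\Delta$ | remaining mass | $1/K$ |
| $x$ | $\beta J$ | $\beta J$ | $e^{-A}/\beta$ | $1/(\beta K)$ |
| $y$ | $0$ | $\Delta$ | $e^{-A}$ | $\gamma e^{-4\tau_0}/2$ |
| $z$ | $0$ | $0$ | $e^{-A}$ | remaining mass |

We have $\mu_b\ge1/2$ and $\nu_b+\nu_x\le2/K\le\nu_y$. Hence $1-\nu_z\le\gamma e^{-4\tau_0}$. Every ratio $\nu_i/\mu_i$ lies in $[1/K,e^A]$, so (2) holds.

**Proposition 8.** *This instance satisfies*

$$\mathrm{dist}\ge\frac{(1-\varepsilon)e^{-60\tau_0/\varepsilon}}{6}\cdot\frac{\beta n}{\log n\,\log(\beta n)}.$$

**Mechanism.** The gap $r_y-r_z$ is a constant fraction of the whole reward range, although $y$ is nearly worthless. Moving mass from $z$ to $y$ uses up the budget before any probability grows by more than a constant factor. A policy that knows the utilities spends the same budget on $x$.

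*Proof.* **Reward gaps.** We have $p_{zb}\le e^{-A}+e^{-\Delta}/n=2e^{-A}$, so $w_z\le5e^{-A}$. The minority gives $w_y\ge\mu_b/(2n)\ge1/(4n)$. Since $\log\bar w$ is increasing and $1$-Lipschitz,

$$r_y-r_z\ge\log(w_y/w_z)\ge\Delta-\log20\ge\Delta/2.$$

When $J=0$, all utilities lie in $[0,A]$. Thus every $p_{ij}$ is at least $e^{-A}/4$. Order the alternatives by increasing reward. Multiplying (8) by $\mu_i$ and summing over the first $k$ alternatives gives

$$\sum_{i\le k<j}\mu_i\mu_j\,\sigma(r_i-r_j)=\sum_{i\le k<j}\mu_i\mu_j\,p_{ij}.\tag{21}$$

Each sigmoid on the left is at most $e^{-(r_{k+1}-r_k)}$. Every consecutive gap is therefore at most $A+\log4$, and $\max r-\min r\le6A$.

**The reward policy.** Applying (11) to $4\tau_0\mathbf 1_{\{b,x,y\}}$ gives $4\tau_0(1-q_z)\le\tau+\gamma\le2\tau_0\gamma$. Hence $q_z\ge1/2$ and $q_y\le\gamma/2$. As $z$ does not maximize the reward, the budget is interior. Moreover,

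$$e^{\lambda(r_y-r_z)}=\frac{q_y\nu_z}{q_z\nu_y}\le2e^{4\tau_0}\le e^{5\tau_0}.$$

So $\lambda\le10\tau_0/\Delta$, and $q_i/\nu_i\le e^{6A\lambda}\le e^{60\tau_0/\varepsilon}$ for all $i$. Since $\mathbb E_\nu F\le A/K+1/(2K)+\gamma\Delta/n\le3A/K$, we obtain

$$W\le3e^{60\tau_0/\varepsilon}A/K.$$

**A better policy.** Set $\pi_x=\gamma/\log(\beta n)$, and keep the reference proportions elsewhere. Then $1\le\pi_x/\nu_x\le\beta n$, and no other probability increases. Thus $\mathrm{KL}(\pi\|\nu)\le\pi_x\log(\beta n)\le\tau$. It follows that $V\ge\beta\gamma/[2\log(\beta n)]$. Dividing by the bound on $W$ completes the proof. □

*Proof of Theorem 1(c).* It is known that $D^\star(\beta,1,\tau)\ge\kappa$ for all $\beta,\tau>0$ (Oko et al., 2026, Theorem 5.2; Anonymous, 2026, Equation 7). Hence $D^\star(\beta,K,\tau)\ge\kappa$. If $n<n_0$, this suffices because $\mathcal E\le(e+n_0)\kappa$. Otherwise $\kappa\le\beta\le2\kappa$ and $n\le N\le2n$, so Proposition 8 also gives a lower bound proportional to $\mathcal E$. Averaging the two bounds proves (6). □

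## 6 Conclusion

The linear distortion of unclipped RLHF survives a mismatch of order $\log\beta\log\log\beta$ and no more. Past this threshold, the worst case grows almost linearly in the mismatch until it reaches $e^{(1+o(1))\beta}$. The bounds match at bounded budgets and in the worst case over budgets, and $\tau\ge2+2\log K$ restores distortion at most $3\kappa$. We have not determined the order at budgets that diverge while staying below $(1+o(1))\log K$.

## A The Range of the Fitted Reward

Oko et al. (2026, Section 4.2) use a bound of the following kind. We give a self-contained proof.

**Lemma 9.** *The population reward satisfies $\max r-\min r\le\beta$.*

*Proof.* Assume $m\ge2$ and $r_1\le\dots\le r_m$. Let $a_k=\mu_1+\dots+\mu_k$ and $C_k(v)=\sum_{i\le k<j}\mu_i\mu_j\sigma(v_i-v_j)$. For any vector $v$,

$$\sum_{i\le k}\mu_i\,\mathbb E_{j\sim\mu}\sigma(v_i-v_j)=a_k^2/2+C_k(v).\tag{22}$$

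With (8), this gives $C_k(r)=\mathbb E\,C_k(U)$.

**Sorting each user.** Let $U^\uparrow$ be the nondecreasing quantile function of $U_i$ under $i\sim\mu$. For $v=U$, the left side of (22) integrates an increasing function of $U_i$ over a set of mass $a_k$. It is at least the integral over the lowest quantiles. Hence

$$C_k(U)\ge\int_0^{a_k}\!\!\int_{a_k}^1\sigma\big(U^\uparrow(s)-U^\uparrow(s')\big)\,ds'\,ds.$$

Put $v_i=\mu_i^{-1}\mathbb E\int_{a_{i-1}}^{a_i}U^\uparrow(s)\,ds$. This vector is nondecreasing and lies in $[0,\beta]^m$. Since $\sigma$ is convex on $(-\infty,0]$, Jensen's inequality gives $C_k(r)\ge C_k(v)$. Set $d=v-r$ and $\omega_{ij}=\mu_i\mu_j\sigma'(r_i-r_j)$, which is symmetric. The tangent inequality for $\sigma$ on $(-\infty,0]$ now yields

$$\sum_{i\le k<j}\omega_{ij}(d_j-d_i)\ge0\qquad(1\le k<m).\tag{23}$$

**Combining the cuts.** Consider the Markov chain $P_{ij}=\omega_{ij}/\sum_l\omega_{il}$. Log-concavity of $\sigma'$ makes $P_{i+1,j}/P_{ij}$ nondecreasing in $j$. Thus $P$ preserves nondecreasing vectors.

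Let $\varphi_i$ be the probability of reaching $m$ before $1$ from $i$. It is the limit of the iteration that starts from $\mathbf 1_{\{m\}}$, applies $P$, and resets the first and last coordinates to $0$ and $1$. Every iterate is nondecreasing, so $\varphi$ is too.

The sum $\sum_j\omega_{ij}(\varphi_i-\varphi_j)$ vanishes for $1<i<m$. It equals some $I>0$ at $i=m$ and, by symmetry of $\omega$, equals $-I$ at $i=1$. Multiply (23) by $\varphi_{k+1}-\varphi_k$ and sum over $k$:

$$0\le\sum_{i<j}\omega_{ij}(\varphi_j-\varphi_i)(d_j-d_i)=I(d_m-d_1).$$

Therefore $r_m-r_1\le v_m-v_1\le\beta$. □

## B Proof of Lemma 2

**The score tilt.** Let $q'\propto\nu e^{\lambda g}$. Then $\log\mathbb E_\nu e^{\lambda g}=\lambda\mathbb E_{q'}g-\mathrm{KL}(q'\|\nu)\le\lambda\mathbb E_{q'}g$. Both $g$ and $q/q'\propto e^{\lambda(r-g)}$ are nondecreasing functions of the reward. Their covariance under $q'$ is nonnegative, so $\mathbb E_{q'}g\le\mathbb E_qg$. Applying (11) to $\lambda g$ proves (13).

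**The set $T$.** Every term of $\mathrm{KL}(\pi\|\nu)=\sum_x[\pi_x\log(\pi_x/\nu_x)-\pi_x+\nu_x]$ is nonnegative. On $T$, $\log(\pi_x/\nu_x)-1\ge\ell_x+2t\ge t$. Hence

$$\sum_{x\in T}\pi_x(\ell_x+2t)\le\tau,\qquad \pi(T)\le\tau/t.$$

By (12), $g_x\le g_*$ on $B$. On $T$,

$$g_x-g_*\le\min\Big\{\frac{t}{t/4},\frac{\ell_x+t}{\lambda}\Big\}\le\frac{\ell_x+2t}{\lambda+t/4}.$$

Summing against $\pi$ gives the last bound in (14).

**The set $B$.** Let $\psi(s)=se^s-e^s+1\ge0$, so that $\tau=\mathbb E_\nu\psi(\ell)$. For $s\le-1$, $\psi(s)\ge1-2/e>1/4$. Thus $\nu(B)\le4\tau$, and (11) gives $\pi(B)\le8\tau$. It follows that $\pi(B\cup T)\le\min\{1,9\tau\}\le9\gamma$. □

## C Proofs of Lemmas 3–6

*Proof of Lemma 3.* Let $h=\sigma-1/2$. By concavity, $4h(v)\le v\le4\kappa h(v)$ on $[0,\beta]$. For a fixed user, define

$$G_{xy}=4[\sigma(U_x-U_y)-\sigma(-U_y)]=4[h(U_x-U_y)+h(U_y)].$$

Then $0\le G_{xy}\le U_x$ and $\mathbb E_{u,y\sim\mu}G_{xy}=g_x$.

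We claim that $U_x\ge4h(U_y)+\xi(\sigma(U_x-U_y))$. If $U_x\ge U_y$, this says $U_y\ge4h(U_y)$. Otherwise the right side equals $G_{xy}$. Averaging and using convexity of $\xi$ gives $F_x\ge c+\xi(w_x)\ge g_x$.

For (16), put $a=\sigma(U_x-U_y)$ and $a_0=\sigma(-U_y)$. As $\log\sigma$ is increasing and $1$-Lipschitz, $U_x\ge\log(a/a_0)\ge a\log(a/a_0)$. The last expression is jointly convex in $(a,a_0)$, and averaging gives (16).

The upper bounds follow from

$$U_x\le U_y+\kappa G_{xy},\qquad U_x+U_y\le\kappa(G_{xy}+G_{yx}).\tag{24}$$

The first is trivial if $U_x\le U_y$, and otherwise follows from $U_x-U_y\le4\kappa h(U_x-U_y)$. The second holds because $G_{xy}+G_{yx}=4h(U_x)+4h(U_y)$. Averaging (24) gives the rest of (15).

For (17), write $\mathbb E_\mu[F\mathbf 1_{S^c}]=\sum_{x\notin S}\sum_y\mu_x\mu_y\,\mathbb EU_x$. Use the first inequality of (24) when $y\in S$, and the second when $y\notin S$. This gives $\mathbb E_\mu[F\mathbf 1_{S^c}]\le\kappa\mathbb E_\mu[g\mathbf 1_{S^c}]+\mathbb E_\mu[F\mathbf 1_S]$. Now add $\mathbb E_\mu[F\mathbf 1_S]$ to both sides. □

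*Proof of Lemma 4.* Condition (2) gives $Z\le K$. With $\psi$ from Appendix B, $e^s\le\psi(s)+e-1$ for all $s$. Hence $Z\le K\tau+e-1$ as well, and so $Z\le N-1$. By Jensen's inequality, $\mathbb E_\mu\ell^+\le\log(1+Z)\le L$.

For any vector $v$, convexity of $s\mapsto e^{v_x}/(e^{v_x}+s)$ on $s>0$ gives

$$\xi\big(\mathbb E_{y\sim\mu}\sigma(v_x-v_y)\big)\ge v_x-\log\mathbb E_\mu e^v.\tag{25}$$

Take $v=\ell/\lambda$. If $\lambda\ge1$, then $\mathbb E_\mu e^v\le Z^{1/\lambda}$, and (15) yields (18).

For (19), note that $F_x\ge\log[w_x/(1-w_x)]$ by (15). Also $\sigma(s)\le e^{\theta s}$ for $0\le\theta\le1$. Taking $\theta=\lambda/\lambda'$,

$$\tfrac12e^{-F_x}\le\sigma(-F_x)\le1-w_x\le\mathbb E_{y\sim\mu}e^{(\ell_y-\ell_x)/\lambda'}\le(Ze^{-\ell_x})^{1/\lambda'}.$$

Taking logarithms proves (19).

The last claim uses the scaling argument of Anonymous (2026, Appendix B). Let $\nu=\mu$, $w_x(\theta)=\mathbb E_{y\sim\mu}\sigma(\theta(r_x-r_y))$, and $\Phi(\theta)=\mathbb E_q\xi(w(\theta))$. For $\theta\ge0$, the weights $a_x=e^{\ell_x}\xi'(w_x(\theta))$ are nondecreasing in $r_x$. Therefore

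$$\Phi'(\theta)=\tfrac12\sum_{x,y}\mu_x\mu_y(a_x-a_y)(r_x-r_y)\,\sigma'(\theta(r_x-r_y))\ge0.$$

Inequality (25) with $v=\ell$ gives $\Phi(\lambda)\ge\tau$, and (15) gives $\Phi(1)\le W-c$. □

*Proof of Lemma 5.* **Case $\lambda\ge4L$: scores resolve reward gaps.** We show that every $x\notin B$ satisfies

$$\ell_x\le\lambda(2F_x-c_*-g_*)+2LF_x.\tag{26}$$

Such an $x$ has $F_x\ge g_*\ge c_*$, which settles the case $\ell_x\le0$. If $F_x>1/2$, then (26) follows from (18), because $\log Z\le L\le2LF_x$ and $F_x-c\le2F_x-c_*-g_*$.

Now suppose $\ell_x>0$ and $F_x\le1/2$. For $v\in[r_\circ,r_x]$, we have $\bar w(v)\le w_0+g_x/4\le5/8$. Lemma 4 gives $\mathbb E_{y\sim\mu}(r_y-v)^+\le L/\lambda\le1/4$. Since $\sigma(s)\ge1/2-(-s)^+/4$, we have $\sigma'(s)\ge\sigma(-s)/2-(-s)^+/4$. Consequently,

$$\bar w'(v)\ge\frac{1-\bar w(v)}2-\frac1{16}\ge\frac18.$$

Thus $r_x-r_\circ\le2[g_x-\bar g(r_\circ)]$. As $r_\circ\ge\min r$, we have $\bar g(r_\circ)\ge0$ and hence $\bar g(r_\circ)\ge g_*$. So $\ell_x\le2\lambda(F_x-g_*)$, which implies (26).

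Sum (26) against $q$ over $B^c$, and use $\ell<0$ on $B$. This gives

$$\tau\le\lambda\Gamma+2LW,\tag{27}$$

so (I) holds.

**Case $\lambda<4L$: only decoys absorb the budget cheaply.** We first prove

$$\ell_x\le4L(1+F_x),\qquad \ell_x\le8LF_x/w_x\qquad(x\in\mathcal X).\tag{28}$$

The first bound follows from (19) with $\lambda'=4L$. It implies the second when $\ell_x>8L$, since then $F_x>1$. The second is trivial when $\ell_x\le0$.

For the remaining range, put $v_x=r_x-\min r$ and $w_{\min}=\min_yw_y$. For $s\le0\le v$,

$$\frac{\sigma(s)}{\sigma(s+v)}=e^{-v}+(1-e^{-v})\sigma(s)\le\frac{1+e^{-v}}2.$$

Take $s=\min r-r_y$ and $v=v_x$, clear the denominator, and average over $y\sim\mu$:

$$w_{\min}\le w_x(1+e^{-v_x})/2.\tag{29}$$

Since $w_0\le w_{\min}$, this gives $F_x\ge g_x\ge2w_x(1-e^{-v_x})\ge2w_xv_x/(1+v_x)$. If $0<\ell_x\le8L$, then $v_x\ge\ell_x/(4L)$ yields $F_x\ge w_x\ell_x/(6L)$. This proves (28).

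By (28), every alternative that is not a decoy satisfies $\ell_x\le64L\sqrt N F_x$. If there is no decoy, averaging under $q$ gives (I).

Otherwise, let $\ell^\circ>0$ be the largest value of $\ell$ on a decoy. Then $w_0<1/(8\sqrt N)$. The set $\{y:w_y\ge1/4\}$ has $\mu$-mass at least $1/3$, because $\mathbb E_\mu w=1/2$. On this set, (16) gives $F_y\ge L/8$. Its members outrank every decoy, so they satisfy $q_y\ge e^{\ell^\circ}\mu_y/K$. Therefore $W\ge e^{\ell^\circ}L/(24K)$, and

$$\gamma e^{\ell^\circ}\le24NW/L.$$

If $\tau\le1$, then $\tau=\gamma$ and (II) follows. If $\tau>1$, then $\gamma=1$ and $\tau\le\ell^\circ+64L\sqrt N W\lesssim NW/L$. □

*Proof of Lemma 6.* **Case $N\le\kappa$.** Outside $B$, $\mu_x\le Ke^tq_x$. So (17) with $S=B^c$ gives $\bar F\le\kappa g_*+2Ke^tW$. Together with $\bar F\le\kappa c$, this gives $\bar F-\kappa c_*\le2Ke^tW$. By (14) and $e^t=e(\kappa N)^{1/4}\le e\sqrt\kappa$,

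$$Q\le18e\,N\sqrt\kappa\,W.$$

This suffices because $LH\le2\log^2\kappa\lesssim\sqrt\kappa$.

In the remaining cases $N>\kappa$. Then $H\le2L$, $t\le2L$, and $\mathcal E\ge\kappa N/(2L^2)$.

**Case (I).** Averaging (12) under $\mu$ and using Lemma 4 gives $c\le g_*+3L/\lambda$. Hence

$$\bar F-\kappa c_*\le\kappa(c-c_*)\le\kappa\min\{2,3L/\lambda\}.$$

Using (I) and $\Gamma\le2W$,

$$Q\le9\kappa\tau\min\{2,3L/\lambda\}\le9\kappa(6L+128L\sqrt N)W\lesssim\mathcal EW.$$

**Case (II) with $B$ empty.** Here $Q\le\beta\,\pi(T)\le\beta\tau/t\lesssim\mathcal EW$.

**Case (II) with $B$ nonempty.** A decoy $x$ has $\ell_x>0$, while $\ell<-t$ on $B$. Lemma 9 therefore gives $\lambda\ge t/\beta$. Let $S=\{y:w_y\ge N^{-1/4}\}$. For $y\in S$,

$$r_y-r_x\ge\log(w_y/w_x)\ge L/4,\qquad\text{so}\qquad \ell_y\ge\frac{tL}{4\beta}.$$

It follows that $\mu_y\le Ke^{-\ell_y}q_y\le4\beta Kq_y/(tL)$ on $S$. Outside $S$, $g\le4N^{-1/4}$. By (14) and (17),

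$$Q\le9\gamma\bar F\le36\kappa\gamma N^{-1/4}+\frac{72\beta\gamma K}{tL}\,W.$$

In the first term, $\gamma\le\tau\lesssim NW/L$ and $N^{3/4}/L\lesssim N/L^2$. In the second, $\gamma K\le N$ and $t\ge H/4$. Both terms are $\lesssim\mathcal EW$. □

## D Proof of Corollary 7

Take $K=\max_x\mu_x/\nu_x$ and $K'=\max_x\nu_x/\mu_x$, so that $R=KK'$. Since $N\ge L^2$, Theorem 1(a) gives $\mathrm{dist}\lesssim\kappa N/L^2$. We show that

$$\mathrm{dist}\lesssim\kappa K'L.\tag{30}$$

The geometric mean of these two bounds is $\kappa\sqrt{NK'/L}\lesssim\kappa\sqrt R$.

As before, only interior budgets need attention. There $\mathbb E_\nu g\le\mathbb E_qg\le W$, since $g$ and $q/\nu$ both increase with the reward. Average (24) with $\nu$ in place of $\mu$, using $G\ge0$ and $\nu\le K'\mu$:

$$F_x\le\mathbb E_\nu F+\kappa K'g_x,\qquad \mathbb E_\nu F\le\kappa K'\,\mathbb E_\nu g\le\kappa K'W.$$

If $\lambda\ge4L$, then (27) gives $\tau\le3\lambda W$, and (13) gives $V\le5\kappa K'W$.

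If $\lambda<4L$, then (11) gives $V\le\beta\tau+(e-1)\kappa K'W$. It remains to show $\tau\lesssim K'LW$. Put $\delta=1/(8K')$. When $w_0\ge\delta$, this follows from the second bound in (28).

When $w_0<\delta$, let $S=\{x:w_x<2\delta\}$. If $S$ is nonempty, its member of highest reward has $w_x\ge\mu(S)/2$ by (8). Hence $\mu(S)\le4\delta$ and $\nu(S)\le1/2$. Outside $S$, $g\ge4\delta$, so $W\ge\mathbb E_\nu g\ge2\delta$. The first bound in (28) gives $\tau\le4L(1+W)\le20K'LW$. This proves (30).

For optimality, use Proposition 8 with $\tau=\tau_0=1$ and $K=e^{(1-\varepsilon)\beta}$. Then $A=\beta$, $R\le e^{2\beta}$, and $\mathrm{dist}\ge e^{(1-\varepsilon-o(1))\beta}$ as $\beta\to\infty$. Given $0\le\alpha<1/2$, choose $\varepsilon<1-2\alpha$. The ratio $\mathrm{dist}/(\kappa R^\alpha)$ is then unbounded. □

## E Arbitrary References

**Proposition 10.** *For all $K$ and $\tau$, $D^\star(\beta,K,\tau)\le(4+\beta)\kappa e^\beta$. Consequently, $\sup_{K,\tau}D^\star(\beta,K,\tau)=e^{(1+o(1))\beta}$.*

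*Proof.* Let $v_x=r_x-\min r$ and $g_{\min}=\min_xg_x$. By Lemma 9, $0\le v_x\le\beta$. Inequality (29) does not depend on the budget, and it gives $w_x-w_{\min}\ge w_{\min}\tanh(v_x/2)\ge w_{\min}v_x/(2\kappa)$. Hence

$$F_x\ge g_{\min}+2w_{\min}v_x/\kappa.$$

In the other direction, $4\sigma'\ge e^{-\beta}$ on $[-\beta,\beta]$, so $F_x\le e^\beta g_x$. If $v_x\le1$, then $w_x\le w_{\min}e^{v_x}\le w_{\min}(1+2v_x)$. If $v_x>1$, then $w_{\min}\ge e^{-\beta}/2$ gives $F_x\le\beta\le2\beta e^\beta w_{\min}v_x$. In both cases,

$$F_x\le e^\beta\big[g_{\min}+(8+2\beta)w_{\min}v_x\big].$$

Every feasible $\pi$ has $\mathbb E_\pi v\le\mathbb E_qv$, so the two displays prove the upper bound. The instances at the end of Appendix D give the matching exponential rate as $\varepsilon\downarrow0$. □
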